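\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{condition}{Condition}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vecc}{vec}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}

\title{Errors-in-variables regression with dependent observations: An elementary proof of asymptotic normality, with or without prewhitening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the limit theorems of Qiu, Chen and Chen for the unprewhitened and the prewhitened total least squares estimators on a mixing random field, under their conditions.
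Two column operations on the data reduce the regression coefficient to zero.
The estimation error is then a convergent matrix times a score that is linear in the weighting matrix, and the covariance matrix of this score is found by conditioning once.
No Kronecker calculus, matrix perturbation theory or limit theorem for dependent variables is imported.
The same argument shows that prewhitening needs no rate of convergence when the weighting matrix is independent of the observations.
\end{abstract}

\section{Introduction}

Total least squares is the standard method for fitting a linear relation whose covariates are observed with noise.
Its large sample theory for independent observations is given in \citet{Gle81} and \citet{Ful87}, and \citet{Pes13} treated mixing sequences of errors with a fixed design.
In the fingerprinting of climate change \citep{AS03}, the errors are dependent in both space and time, and the data are usually prewhitened with an estimated covariance matrix whose dimension equals the sample size.

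\citet{QCC26} developed the theory for this setting.
Their main theorem, Theorem~1 there, states that the unprewhitened estimator is consistent and asymptotically normal on an $\alpha$-mixing random field, gives its asymptotic covariance matrix, and shows how to estimate that matrix.
Their Theorem~3 is the counterpart for the prewhitened estimator.
The proofs linearize the estimator through block determinants, and compute its covariance with commutation matrices and a moment formula for matrix normal quadratic forms.
They rely on the law of large numbers and the central limit theorem of \citet{JP09}, and on a separate perturbation theorem for the estimated weighting matrix.

In this paper, we prove both theorems in full without those tools.
First, we change coordinates so that the coefficient is zero while the two kinds of error remain uncorrelated (Section~\ref{sec:reduction}).
This one step gives the linearization, the covariance formula and the effect of an estimated weighting matrix.
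Second, we obtain the required limit theory directly, by truncating each pair of summands at a level that grows with their distance.
Apart from textbook facts such as Lindeberg's theorem for independent variables, the only result quoted is the covariance inequality \eqref{eq:cov} for bounded variables.
Earlier proofs and the origins of the ideas are discussed in Section~\ref{sec:comparison}, and general higher order moments in Section~\ref{sec:nong}.
Appendices~\ref{app:mixing}--\ref{app:white} contain the proofs.

\section{Main results}

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\lambda_{\max}$ for the largest eigenvalue, and $C$ for a constant that does not depend on $p$ and may change between occurrences.
Limits are taken as $p\to\infty$ with $m$ fixed.

The observed $p\times(m+1)$ matrix $W=(Z,y)$ satisfies $y=X\beta+\varepsilon$ and $Z=X+U$, where $\beta\in\mathbb{R}^m$ and $X$ is unobserved and possibly random.
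With $\cB=(I_m,\beta)$ and $\cE=(U,\varepsilon)$, the model is
\begin{equation}
\label{eq:model}
W=X\cB+\cE,\qquad E(\cE)=0,\qquad \var(\vecc\cE)=\Psi\otimes\Sigma,\qquad \Psi=\diag(\Lambda,1).
\end{equation}
Thus $\cov(\cE_{ia},\cE_{jb})=\Sigma_{ij}\Psi_{ab}$.
The $p\times p$ matrix $\Sigma$ is positive definite, and the known $m\times m$ matrix $\Lambda$ is positive semidefinite and may be singular.

For a symmetric $p\times p$ matrix $A$, put $S_{xx}(A)=X^TAX/p$ and $S_{ww}(A)=W^TAW/p$.
The upper blocks of the latter are $S_{zz}(A)=Z^TAZ/p$ and $S_{zy}(A)=Z^TAy/p$.
The weighted estimator is defined by
\[
\hat\lambda(A)=\frac{1}{\lambda_{\max}(S_{ww}^{-1}(A)\Psi)},\qquad
\hat S_{xx}(A)=S_{zz}(A)-\hat\lambda(A)\Lambda,\qquad
\hat\beta(A)=\hat S_{xx}^{-1}(A)S_{zy}(A),
\]
and is called well defined when $S_{ww}(A)$ and $\hat S_{xx}(A)$ are positive definite.
The choice $A=I_p$ means no prewhitening, and an estimator of $\Sigma^{-1}$ means prewhitening.

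Let $\xi_i^T$ be the $i$-th row of $(X,\cE)$, attached to a nonrandom site $s_i\in\mathbb{R}^d$ with $d$ fixed.
For $k\ge1$, let $\alpha(k)$ be the supremum of $|P(A_1\cap A_2)-P(A_1)P(A_2)|$ over all $p$ and all events $A_1\in\sigma(\xi_i:i\in I)$ and $A_2\in\sigma(\xi_j:j\in J)$, where $I$ and $J$ range over index sets whose sites are at distance at least $k$ from each other.
Set $\alpha(0)=1$.
We allow $\xi_i$ to depend on $p$, since prewhitened rows do, and a single infinite field is a special case.
The following are Conditions 1--3 of \citet{QCC26}.

\begin{condition}
\label{c:moment}
(i) For some $0<\delta<1$, the variables $\|\xi_i\|^{4+2\delta}$ are uniformly integrable; and (ii) given $X$, the joint moments of $\vecc\cE$ up to order four are those of $N(0,\Psi\otimes\Sigma)$.
\end{condition}

\begin{condition}
\label{c:mixing}
(i) For some $\rho_0>0$, $\|s_i-s_j\|\ge\rho_0$ whenever $i\ne j$; and (ii) with $\delta$ as above, $\sum_{k\ge1}k^{(1+2/\delta)d-1}\alpha(k)<\infty$.
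\end{condition}

\begin{condition}
\label{c:trace}
(i) $ES_{xx}(I_p)\to Q_0$ and $ES_{xx}(\Sigma)\to Q_1$, both limits being positive definite; and (ii) $\tr(\Sigma)/p\to\tau_1>0$ and $\tr(\Sigma^2)/p\to\tau_2>0$.
\end{condition}

For a nonrandom positive semidefinite $A$, a condition holds \emph{for $A^{1/2}W$} if it holds with $(X,\cE,\Sigma)$ replaced by $(A^{1/2}X,A^{1/2}\cE,A^{1/2}\Sigma A^{1/2})$.
Put
\[
\omega=1+\beta^T\Lambda\beta,\qquad c=\Lambda\beta/\omega,\qquad \Gamma=\Lambda-\Lambda\beta\beta^T\Lambda/\omega.
\]
We can now state the main theorem of \citet{QCC26} and its corollary.

\begin{theorem}
\label{thm:main}
(i) Under Conditions \ref{c:moment}--\ref{c:trace}, $\hat\beta(I_p)$ is well defined with probability tending to one, $\hat S_{xx}(I_p)\to_PQ_0$, $\hat\beta(I_p)\to_P\beta$, and
\[
p^{1/2}\{\hat\beta(I_p)-\beta\}\overset{d}{\to}N(0,\Omega),\qquad \Omega=\omega\,Q_0^{-1}(Q_1+\tau_2\Gamma)Q_0^{-1}.
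\]

(ii) Suppose that Condition \ref{c:trace} holds and that Conditions \ref{c:moment}--\ref{c:mixing} hold for $\Sigma^{1/2}W$.
If $\hat\Sigma$ is symmetric and $\|\hat\Sigma-\Sigma\|=o_P(1)$, then $\hat S_{xx}(\hat\Sigma)\to_PQ_1$ and $\tr(\hat\Sigma^2)/p\to_P\tau_2$.
\end{theorem}

\begin{corollary}
\label{cor:weighted}
Let $A$ be nonrandom and positive semidefinite, and let Conditions \ref{c:moment}--\ref{c:mixing} hold for $A^{1/2}W$.
Suppose that $ES_{xx}(A)$ and $ES_{xx}(A\Sigma A)$ have positive definite limits $Q_0^*$ and $Q_1^*$, and that $\tr(A\Sigma)/p$ and $\tr(A\Sigma A\Sigma)/p$ have positive limits $\tau_1^*$ and $\tau_2^*$.
Then the conclusions of Theorem \ref{thm:main}(i) hold with $(I_p,Q_0,Q_1,\tau_2)$ replaced by $(A,Q_0^*,Q_1^*,\tau_2^*)$.
\end{corollary}

For the prewhitened estimator, let $\hat A$ be a symmetric estimator of $\Sigma^{-1}$, such as $\hat\Sigma^{-1}$.
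Its relative error is
\[
\Delta_p=\|\Sigma^{1/2}\hat A\Sigma^{1/2}-I_p\|\le\|\Sigma\|\,\|\hat A-\Sigma^{-1}\|.
\]
By this inequality, case (a) below contains Theorem~3 of \citet{QCC26}.

\begin{theorem}
\label{thm:white}
Let Conditions \ref{c:moment}--\ref{c:mixing} hold for $\Sigma^{-1/2}W$, and let $ES_{xx}(\Sigma^{-1})$ have a positive definite limit $Q_0^{**}$.
Suppose that either (a) $\Delta_p=o_P(p^{-1/2})$, or (b) $\Delta_p=o_P(1)$ and $\hat A$ is independent of $W$.
Then $\hat\beta(\hat A)$ is well defined with probability tending to one, $\hat S_{xx}(\hat A)\to_PQ_0^{**}$, $\hat\beta(\hat A)\to_P\beta$, and
\[
p^{1/2}\{\hat\beta(\hat A)-\beta\}\overset{d}{\to}N(0,\Omega^{**}),\qquad \Omega^{**}=\omega\,(Q_0^{**})^{-1}(Q_0^{**}+\Gamma)(Q_0^{**})^{-1}.
\]
\end{theorem}

Case (a) permits any dependence between $\hat A$ and $W$.
Case (b) is a by-product that bears on computational cost.
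If the eigenvalues of $\Sigma$ stay away from zero and infinity, then $\|\hat\Sigma-\Sigma\|=o_P(1)$ gives $\Delta_p=o_P(1)$ for $\hat A=\hat\Sigma^{-1}$.
Hence, when $\hat\Sigma$ comes from an ensemble independent of $W$, Theorems \ref{thm:main}(ii) and \ref{thm:white} ask the same accuracy of $\hat\Sigma$.
This is an asymptotic statement, and it does not rule out the finite sample under-coverage reported by \citet{QCC26}.

\subsection{Reduction to a zero coefficient}
\label{sec:reduction}

The case $\beta=0$ is easy.
There $y=\varepsilon$, so the definition $\hat\beta(A)=\hat S_{xx}^{-1}(A)Z^TA\varepsilon/p$ is already a linearization, and for Gaussian errors $Z$ and $\varepsilon$ are independent given $X$.

Two column operations bring every $\beta$ to this form.
We replace $y$ by the residual $r=y-Z\beta$, and then $Z$ by $\tilde Z=Z+rc^T$.
That is,
\begin{equation}
\label{eq:F}
(\tilde Z,r)=WF,\qquad
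F=\begin{pmatrix}I_m&-\beta\\0&1\end{pmatrix}\begin{pmatrix}I_m&0\\c^T&1\end{pmatrix}.
\end{equation}
The first factor removes the signal from the last column, and the second restores the block diagonal form of the error covariance:
\begin{equation}
\label{eq:canonical}
\cB F=(I_m,0),\qquad
F^T\Psi F=\begin{pmatrix}I_m&c\\0&1\end{pmatrix}
\begin{pmatrix}\Lambda&-\omega c\\-\omega c^T&\omega\end{pmatrix}
\begin{pmatrix}I_m&0\\c^T&1\end{pmatrix}
=\begin{pmatrix}\Gamma&0\\0&\omega\end{pmatrix}.
\end{equation}
So $(\tilde Z,r)$ follows Model \eqref{eq:model} with coefficient zero and with $\diag(\Gamma,\omega)$ in place of $\Psi$, which explains the form of $\Omega$.
Everything will follow from the score
\[
G(A)=\tilde Z^TAr/p,
\]
which is the upper right block of $F^TS_{ww}(A)F$ and is linear in $A$.

\subsection{Comparison with earlier proofs}
\label{sec:comparison}

Earlier proofs take one of two routes.
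The first expands an estimating function by Taylor's theorem, which calls for a separate consistency proof and a limit for the derivative.
It is used by \citet{KT16} for independent rows, and by \citet{LCYZ23} and \citet{LL26} for Gaussian errors, which can be rotated into independent rows.
The last two papers allow weights estimated from an independent ensemble, and are the closest precedents for Theorem \ref{thm:white}(b).
The second route manipulates the eigenvector equation, as in \citet{Pes13} and \citet{QCC26}.
\citet[equation (25)]{Pes13} has an exact identity for the estimation error when $\Lambda=I_m$, but imports consistency and a mixing central limit theorem, and does not compute the covariance matrix.

Our identity \eqref{eq:exact} is a relative of these, and $G$ is the usual estimating function.
The change of coordinates also has classical roots, in the rotation invariance of orthogonal regression \citep{And76} and in the removal from the covariate errors of their regression on the residual \citep{Ful87,HHN08}.
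The saving comes from making that change at the outset, for an arbitrary random weighting matrix.
One lemma then serves for $I_p$, $\hat\Sigma$ and $\hat A$.
The covariance matrix of all $(m+1)^2$ entries of $W^T\cE$, which \citet{QCC26} compute and then project, never appears.
Their perturbation bound for the nonlinear map $A\mapsto\hat\beta(A)$ (their Theorem~2) is neither used nor reproved, since $G(\hat A)-G(A)=G(\hat A-A)$ takes its place.

The two lemmas of Appendix~\ref{app:mixing} are known in substance.
They follow from the quantile covariance inequality of \citet{Rio93} and the central limit theorem of \citet{JP09}, which rests on Stein's method.
A reader who grants those results, as \citet{QCC26} do, needs only Appendices \ref{app:main} and \ref{app:white}.
We include direct proofs because Condition~\ref{c:mixing} makes them short.
They use truncation as in \citet{Ibr62}, the blocks of \citet{Ber27} and \citet{Ros56} placed by the familiar device of a randomly shifted grid, and the factorization of \citet{VR59}.

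\section{Extension to general third and fourth moments}
\label{sec:nong}

Gaussian moments of order three and four enter the proof only through the covariance matrix of $G$.
We therefore also obtain Theorem~4 of \citet{QCC26}.
Let $Z_i^T$ be the $i$-th row of $Z$, and put
\[
S_g=\frac1p\sum_{i=1}^p(y_i-Z_i^T\beta)(Z_i+y_i\Lambda\beta),\qquad K=I_m+\Lambda\beta\beta^T.
\]
The matrix $K$ is invertible, with $K^{-1}=I_m-c\beta^T$.

\begin{theorem}
\label{thm:nong}
Replace Condition \ref{c:moment}(ii) by $E(\cE\mid X)=0$ and $\var(\vecc\cE\mid X)=\Psi\otimes\Sigma$, and suppose that $\var(p^{1/2}S_g)\to V_g$.
Then Theorem \ref{thm:main} holds with $\Omega$ replaced by $Q_0^{-1}K^{-1}V_g(K^T)^{-1}Q_0^{-1}$.
\end{theorem}

\begin{thebibliography}{99}
\small

\bibitem[Allen and Stott(2003)]{AS03}
M.~R. Allen and P.~A. Stott.
Estimating signal amplitudes in optimal fingerprinting, part I: theory.
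\emph{Climate Dynamics}, 21:477--491, 2003.

\bibitem[Anderson(1976)]{And76}
T.~W. Anderson.
Estimation of linear functional relationships: approximate distributions and connections with simultaneous equations in econometrics.
\emph{J. Roy. Statist. Soc. Ser. B}, 38:1--36, 1976.

\bibitem[Bernstein(1927)]{Ber27}
S.~Bernstein.
Sur l'extension du th\'eor\`eme limite du calcul des probabilit\'es aux sommes de quantit\'es d\'ependantes.
\emph{Math. Ann.}, 97:1--59, 1927.

\bibitem[Fuller(1987)]{Ful87}
W.~A. Fuller.
\emph{Measurement Error Models}.
Wiley, New York, 1987.

\bibitem[Gleser(1981)]{Gle81}
L.~J. Gleser.
Estimation in a multivariate ``errors in variables'' regression model: large sample results.
\emph{Ann. Statist.}, 9:24--44, 1981.

\bibitem[Hansen et~al.(2008)]{HHN08}
C.~Hansen, J.~Hausman, and W.~Newey.
Estimation with many instrumental variables.
\emph{J. Bus. Econom. Statist.}, 26:398--422, 2008.

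\bibitem[Ibragimov(1962)]{Ibr62}
I.~A. Ibragimov.
Some limit theorems for stationary processes.
\emph{Theory Probab. Appl.}, 7:349--382, 1962.

\bibitem[Jenish and Prucha(2009)]{JP09}
N.~Jenish and I.~R. Prucha.
Central limit theorems and uniform laws of large numbers for arrays of random fields.
\emph{J. Econometrics}, 150:86--98, 2009.

\bibitem[Kukush and Tsaregorodtsev(2016)]{KT16}
A.~Kukush and Y.~Tsaregorodtsev.
Asymptotic normality of total least squares estimator in a multivariate errors-in-variables model $AX=B$.
\emph{Mod. Stoch. Theory Appl.}, 3:47--57, 2016. arXiv:1604.01591.

\bibitem[Li and Li(2026)]{LL26}
H.~Li and Y.~Li.
Adaptable fingerprinting with nonlinear shrinkage for climate change detection and attribution under variance heterogeneity.
arXiv:2608.12496, 2026.

\bibitem[Li et~al.(2023)]{LCYZ23}
Y.~Li, K.~Chen, J.~Yan, and X.~Zhang.
Regularized fingerprinting in detection and attribution of climate change with weight matrix optimizing the efficiency in scaling factor estimation.
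\emph{Ann. Appl. Stat.}, 17:225--239, 2023. arXiv:2012.04200.

\bibitem[Pe\v{s}ta(2013)]{Pes13}
M.~Pe\v{s}ta.
Asymptotics for weakly dependent errors-in-variables.
arXiv:1306.5311, 2013.

\bibitem[Qiu et~al.(2026)]{QCC26}
J.~Qiu, H.~Chen, and S.~X. Chen.
Errors-in-variables regression with estimated cross-observation covariance matrix: To prewhiten or not?
arXiv:2601.01351, 2026.

\bibitem[Rio(1993)]{Rio93}
E.~Rio.
Covariance inequalities for strongly mixing processes.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 29:587--597, 1993.

\bibitem[Rosenblatt(1956)]{Ros56}
M.~Rosenblatt.
A central limit theorem and a strong mixing condition.
\emph{Proc. Natl. Acad. Sci. USA}, 42:43--47, 1956.

\bibitem[Volkonskii and Rozanov(1959)]{VR59}
V.~A. Volkonskii and Yu.~A. Rozanov.
Some limit theorems for random functions.~I.
\emph{Theory Probab. Appl.}, 4:178--197, 1959.

\end{thebibliography}

\appendix

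\section{Two lemmas on mixing random fields}
\label{app:mixing}

In this appendix, Condition \ref{c:mixing} holds with $0<\delta<1$, and $Y_i$ is a real measurable function of $\xi_i$ that may depend on $i$ and $p$.
We use the inequality of \citet{Ibr62}: if bounded real variables $V$ and $V'$ are functions of the $\xi_i$ at two sets of sites at distance at least $k$, then
\begin{equation}
\label{eq:cov}
|\cov(V,V')|\le4\alpha(k)\|V\|_\infty\|V'\|_\infty.
\end{equation}

\begin{lemma}
\label{lem:var}
We have $\var(\sum_{i=1}^pY_i)\le Cp\eta^2$, where $\eta^{2+\delta}=p^{-1}\sum_{i=1}^pE|Y_i|^{2+\delta}$ and $C$ does not depend on the $Y_i$.
\end{lemma}

\begin{proof}
We may assume $0<\eta<\infty$.
Let $k_{ij}=1+\lfloor\|s_i-s_j\|\rfloor$.
The open balls of radius $\rho_0/2$ about the sites are disjoint, so by comparing volumes, each $i$ has at most $Ck^{d-1}$ indices $j$ with $k_{ij}=k$.

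For a pair $(i,j)$, truncate both variables at the level $t_{ij}=\eta k_{ij}^{d/\delta}$, and let $R_i=Y_i1(|Y_i|>t_{ij})$ and $R_j=Y_j1(|Y_j|>t_{ij})$ be the parts removed.
Then $|\cov(Y_i-R_i,R_j)|\le2t_{ij}E|R_j|\le2ER_j^2$, likewise with $i$ and $j$ exchanged, and $|\cov(R_i,R_j)|\le ER_i^2+ER_j^2$.
Applying \eqref{eq:cov} to the two bounded parts, we get
\[
|\cov(Y_i,Y_j)|\le4t_{ij}^2\alpha(k_{ij}-1)+3E\{Y_i^21(|Y_i|>t_{ij})\}+3E\{Y_j^21(|Y_j|>t_{ij})\}.
\]
For each $i$, the count above and Condition \ref{c:mixing}(ii) give
\[
\sum_jt_{ij}^2\alpha(k_{ij}-1)\le C\eta^2\sum_{k\ge1}k^{d-1+2d/\delta}\alpha(k-1)\le C\eta^2,
\]
and
\[
\sum_j1(|Y_i|>t_{ij})=\#\{j:k_{ij}^d<(|Y_i|/\eta)^\delta\}\le C(|Y_i|/\eta)^\delta.
\]
As $t_{ij}=t_{ji}$, the sum of all covariances is at most $Cp\eta^2+C\eta^{-\delta}\sum_iE|Y_i|^{2+\delta}\le Cp\eta^2$.
\end{proof}

\begin{lemma}
\label{lem:clt}
If the $|Y_i|^{2+\delta}$ are uniformly integrable and $p^{-1}\var(\sum_iY_i)\to v\ge0$, then $p^{-1/2}\sum_i(Y_i-EY_i)\to_dN(0,v)$.
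\end{lemma}

\begin{proof}
Let $q=\lceil p^{1/(3d)}\rceil$ and $\ell=p^{2/(5d)}$, so that $q/\ell\to0$.
Since $\alpha$ is nonincreasing, Condition \ref{c:mixing}(ii) gives $\alpha(k)\le Ck^{-(1+2/\delta)d}$.
As $1+2/\delta>3$, it follows that $p(\log p)^2\alpha(q)\to0$.

Tile $\mathbb{R}^d$ by a grid of half-open cubes of side $\ell$, and call a site interior if it is at distance at least $q$ from the boundary of its cube.
Under a uniform random shift of the grid, a given site fails to be interior with probability at most $2dq/\ell$.
We can thus fix a grid in which all but $o(p)$ sites are interior.
Let $Y_i'=Y_i1(|Y_i|\le\log p)$ at interior sites and $Y_i'=0$ elsewhere.
Number the cubes that contain a site by $a=1,\dots,N$, where $N\le p$, and put
\[
\zeta_a=p^{-1/2}\sum_{i:\,s_i\text{ in cube }a}(Y_i'-EY_i').
\]
Uniform integrability gives $p^{-1}\sum_iE|Y_i-Y_i'|^{2+\delta}\to0$.
By Lemma \ref{lem:var}, $p^{-1/2}\sum_i(Y_i-EY_i)-\sum_a\zeta_a\to0$ in $L_2$.
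Hence $\var(\sum_a\zeta_a)\to v$, and it remains to find the limit law of $\sum_a\zeta_a$.

Interior sites of different cubes are at distance at least $q$, and $\sum_a\|\zeta_a\|_\infty\le2p^{1/2}\log p$.
So \eqref{eq:cov} yields, for every real $t$,
\begin{align*}
\sum_{a\ne b}|\cov(\zeta_a,\zeta_b)|&\le16p(\log p)^2\alpha(q)\to0,\\
\Big|E\prod_ae^{\mathrm{i}t\zeta_a}-\prod_aEe^{\mathrm{i}t\zeta_a}\Big|&\le16N\alpha(q)\to0,
\end{align*}
the second by splitting off one factor at a time and separating real and imaginary parts.
By the first bound $\sum_a\var(\zeta_a)\to v$, and by the second we may treat the $\zeta_a$ as independent.
A cube holds at most $C\ell^d=Cp^{2/5}$ sites, so $\max_a\|\zeta_a\|_\infty\le Cp^{-1/10}\log p\to0$.
The result follows from Lindeberg's theorem if $v>0$, and from Chebyshev's inequality if $v=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}, Corollary \ref{cor:weighted}, and Theorem \ref{thm:nong}}
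\label{app:main}

The next two lemmas carry out the reduction of Section~\ref{sec:reduction}.

\begin{lemma}
\label{lem:linear}
Let $A$ be symmetric, possibly random and dependent on $W$.
Suppose that $S_{ww}(A)\to_PS_0=\cB^TQ\cB+\tau\Psi$ with $Q$ positive definite and $\tau>0$.
Then $\hat\beta(A)$ is well defined with probability tending to one, $\hat S_{xx}(A)\to_PQ$, $\hat\beta(A)\to_P\beta$, and
\begin{equation}
\label{eq:linear}
\hat\beta(A)-\beta=\{Q^{-1}+o_P(1)\}G(A).
\end{equation}
\end{lemma}

\begin{proof}
We omit the argument $A$.
For positive definite $S$, the matrix $S^{-1}\Psi$ is similar to $S^{-1/2}\Psi S^{-1/2}$, which is nonzero and positive semidefinite.
So $\lambda(S)=1/\lambda_{\max}(S^{-1}\Psi)$ is continuous in $S$, and is the only number $\lambda$ for which $S-\lambda\Psi$ is positive semidefinite and singular.
By \eqref{eq:canonical}, $\Gamma$ is positive semidefinite and $F^TS_0F=\diag(Q+\tau\Gamma,\tau\omega)$, so $S_0$ is positive definite.
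Also $\lambda(S_0)=\tau$, because $\cB^TQ\cB$ is positive semidefinite of rank $m$.
Therefore
\[
M=S_{ww}-\hat\lambda\Psi\overset{P}{\to}\cB^TQ\cB.
\]
The first $m$ rows read $(\hat S_{xx},S_{zy})\to_P(Q,Q\beta)$, which proves all claims except \eqref{eq:linear}.

Suppose that $\hat\beta$ is well defined, and let $h=\hat\beta-\beta$.
The null space of the first $m$ rows of $M$ is spanned by $(-\hat\beta^T,1)^T$.
As $M$ is singular, it annihilates this vector, and \eqref{eq:F} gives
\[
0=F^TM\begin{pmatrix}-\hat\beta\\1\end{pmatrix}=F^TMF\begin{pmatrix}-h\\1+c^Th\end{pmatrix}.
\]
By \eqref{eq:canonical}, the upper left block $H$ of $F^TMF$ tends to $Q$ in probability, and the upper right block is exactly $G$, because $F^T\Psi F$ is block diagonal.
Hence
\begin{equation}
\label{eq:exact}
Hh=(1+c^Th)\,G,
\end{equation}
and \eqref{eq:linear} follows from $h\to_P0$.
\end{proof}

For nonrandom symmetric $A$, the first two conditional moments of $\cE$ give
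\begin{equation}
\label{eq:mean}
ES_{ww}(A)=\cB^TE\{S_{xx}(A)\}\cB+p^{-1}\tr(A\Sigma)\Psi.
\end{equation}
Multiplying by $F^T$ and $F$ and using \eqref{eq:canonical}, we obtain
\begin{equation}
\label{eq:mean2}
EG(A)=0,\qquad p^{-1}E(\tilde Z^TA\tilde Z)=ES_{xx}(A)+p^{-1}\tr(A\Sigma)\Gamma.
\end{equation}

\begin{lemma}
\label{lem:score}
Under Condition \ref{c:moment}, for every nonrandom symmetric $A$,
\[
\var\{p^{1/2}G(A)\}=\omega\{ES_{xx}(A\Sigma A)+p^{-1}\tr(A\Sigma A\Sigma)\Gamma\}.
\]
\end{lemma}

\begin{proof}
Given $X$, the entries of $G(A)G(A)^T$ are polynomials of degree at most four in $\cE$, so we may take $\cE$ to be conditionally Gaussian.
By \eqref{eq:canonical}, $r\sim N(0,\omega\Sigma)$ is then independent of $\tilde Z$ given $X$.
The covariance matrix is therefore $p^{-1}E(\tilde Z^TArr^TA\tilde Z)=\omega p^{-1}E(\tilde Z^TA\Sigma A\tilde Z)$, and \eqref{eq:mean2} evaluates it.
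\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Each entry of $S_{ww}(I_p)$, and each linear combination of the entries of $G(I_p)$, has the form $p^{-1}\sum_iY_i$ with $Y_i$ a fixed quadratic form in $\xi_i$.
The $|Y_i|^{2+\delta}$ are uniformly integrable by Condition \ref{c:moment}(i).
By Lemma \ref{lem:var}, these averages have variance $O(1/p)$, so \eqref{eq:mean} and Condition \ref{c:trace} give
\begin{equation}
\label{eq:lln}
S_{ww}(I_p)\overset{P}{\to}\cB^TQ_0\cB+\tau_1\Psi.
\end{equation}
By \eqref{eq:mean2}, Lemmas \ref{lem:clt} and \ref{lem:score}, and the Cram\'er--Wold device,
\begin{equation}
\label{eq:clt}
p^{1/2}G(I_p)\overset{d}{\to}N\big(0,\omega(Q_1+\tau_2\Gamma)\big).
\end{equation}
Lemma \ref{lem:linear} and Slutsky's theorem now give every assertion of (i).

(ii) As $\Sigma^{1/2}$ is invertible, the conditional moments assumed for $\Sigma^{1/2}W$ transfer to $W$, and \eqref{eq:mean} is still valid.
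Thus $\tr S_{ww}(I_p)$ has bounded mean, and every random symmetric $R$ satisfies
\begin{equation}
\label{eq:norm}
\|S_{ww}(R)\|\le\|R\|\tr S_{ww}(I_p)=\|R\|\,O_P(1).
\end{equation}
The argument for \eqref{eq:lln}, applied to $\Sigma^{1/2}W$, gives $S_{ww}(\Sigma)\to_P\cB^TQ_1\cB+\tau_2\Psi$.
By \eqref{eq:norm} with $R=\hat\Sigma-\Sigma$, the matrix $S_{ww}(\hat\Sigma)$ has the same limit, so $\hat S_{xx}(\hat\Sigma)\to_PQ_1$ by Lemma \ref{lem:linear}.
Finally, as in \citet{QCC26}, the triangle inequality for the Frobenius norm gives
$|\{\tr(\hat\Sigma^2)/p\}^{1/2}-\{\tr(\Sigma^2)/p\}^{1/2}|\le\|\hat\Sigma-\Sigma\|=o_P(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:weighted}]
The hypotheses are Conditions \ref{c:moment}--\ref{c:trace} for $A^{1/2}W$, whose unweighted estimator is $\hat\beta(A)$.
The proof of Theorem \ref{thm:main}(i) did not use the invertibility of $\Sigma$, so it applies even if $A$ is singular.
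\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nong}]
In the proof of Theorem \ref{thm:main}, only Lemma \ref{lem:score} used conditional moments beyond the second.
Since $Kc=\Lambda\beta$, we have
\[
K(Z_i+r_ic)=Z_i+(Z_i^T\beta+r_i)\Lambda\beta=Z_i+y_i\Lambda\beta.
\]
Thus $KG(I_p)=S_g$, and $\var\{p^{1/2}G(I_p)\}\to K^{-1}V_g(K^T)^{-1}$.
This limit replaces the covariance matrix in \eqref{eq:clt}, and the rest is unchanged.
\end{proof}

\section{Proof of Theorem \ref{thm:white}}
\label{app:white}

Replacing $(W,\hat A)$ by $(\Sigma^{-1/2}W,\Sigma^{1/2}\hat A\Sigma^{1/2})$ leaves $S_{ww}(\hat A)$ unchanged and preserves the independence in case (b).
We may therefore assume that $\Sigma=I_p$ and $\hat A=I_p+R$ with $\|R\|=\Delta_p$.
Conditions \ref{c:moment}--\ref{c:trace} then hold with $Q_0=Q_1=Q_0^{**}$ and $\tau_1=\tau_2=1$.
By \eqref{eq:lln} and \eqref{eq:norm}, Lemma \ref{lem:linear} applies to $\hat A$.
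It gives every assertion except normality, together with
\[
\hat\beta(\hat A)-\beta=\{(Q_0^{**})^{-1}+o_P(1)\}\{G(I_p)+G(R)\}.
\]
In view of \eqref{eq:clt}, it remains to check that $p^{1/2}G(R)\to_P0$.

In case (a), this follows from \eqref{eq:norm}, since $G(R)$ is a block of $F^TS_{ww}(R)F$.
In case (b), $G(R)$ is a function of the independent pair $(W,R)$, so \eqref{eq:mean2} and Lemma \ref{lem:score} apply with $R$ held fixed:
\[
E\{p\|G(R)\|^2\mid R\}\le\omega\Delta_p^2\{\tr ES_{xx}(I_p)+\tr\Gamma\}\le C\Delta_p^2.
\]
Hence $P\{p^{1/2}\|G(R)\|>t\}\le E\min(1,C\Delta_p^2/t^2)\to0$ for every $t>0$.
\qed

\end{document}
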